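\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Star}{star}
\DeclareMathOperator{\Cube}{cube}

\title{Classification Under Model Uncertainty:\\ When Does Average-$K$ Learn Faster Than Top-$K$?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
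\maketitle

\begin{abstract}
A finite training set can leave several labels plausible for an input, even if the task itself is unambiguous.
\emph{Top-$K$ classification} answers with $K$ labels per input, while \emph{average-$K$ classification} can move labels between inputs as long as their mean number is at most $K$.
This paper determines, for every hypothesis class with finitely many labels, whether that freedom improves the distribution-free learning rate in the realizable case.
With $n$ examples, the minimax error of top-$K$ on a nontrivial class is of order $1$ or $1/n$.
We show that if the budget is shared by a fixed number of test inputs, the minimax error has the order of an integer power of $1/n$, and we give a combinatorial formula for the exponent.
If it is shared over the whole input distribution, there are exactly four regimes, each with a combinatorial characterization: the error is of order $1$, of order $1/n$, between the orders $n^{-3}$ and $n^{-2}$, or exponentially small.
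Every exponent between $2$ and $3$ occurs.
Thus, at equal budget, average-$K$ either gains at most a constant factor over top-$K$ or at least doubles its rate exponent.
\end{abstract}

\section{Introduction}

Suppose that a classifier proposes candidate labels to an expert, who has time to examine $K$ candidates per input.
The classifier can propose $K$ every time, or it can propose fewer on easy inputs and use the savings on hard ones.
\citet{LJS21} compared these two strategies, top-$K$ and average-$K$, for known label probabilities, and identified the distributions on which the second is better.

In their experiments, the advantage of average-$K$ was largest when training data was scarce.
A theory with known probabilities cannot address this effect, since the uncertainty then comes from not knowing the model.
They proposed a finite sample analysis as the next step, and suggested that average-$K$ might help even for tasks without any ambiguity.

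We carry out this analysis in the distribution-free setting of PAC learning.
There are $C$ labels, and the data agree with an unknown member of a hypothesis class.
We ask how fast the best worst-case error decreases with the number $n$ of training examples.
Table~\ref{tab:rates} gives the answer.
It depends on four numbers $D,s,d,t$ attached to the class, which are the largest sizes of certain finite configurations of inputs (Section~\ref{sec:stars}).

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
& & \multicolumn{2}{c}{average-$K$, with the budget shared over}\\
\cmidrule(l){3-4}
condition on the class & top-$K$ & $N$ test inputs & the input distribution\\
\midrule
$D=\infty$ & $1$ & $1$ & $1$\\
$D<\infty$, $\max(s,d)=\infty$ & $n^{-1}$ & $n^{-1}$ & $n^{-1}$\\
$\max(s,d)<\infty$, $t=\infty$ & $n^{-1}$ & $n^{-2}$ & between $n^{-3}$ and $n^{-2}$\\
$t<\infty$ & $n^{-1}$ & $n^{-\Theta(N)}$ & $e^{-\Theta(n)}$\\
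\bottomrule
\end{tabular}
\caption{Order of the minimax error of a nontrivial class, for fixed $N\ge C-K+1$. In the third row, the last column takes the value $n^{-\gamma}$ for every $\gamma\in[2,3]$ as the class varies. The top-$K$ column was known.}
\label{tab:rates}
\end{table}

The third row is the least expected.
There, a typical input can have $K$ plausible labels and a few inputs have more, so there are no easy inputs on which to save.
The learner must discard plausible labels, and it can still do so at a much lower cost than top-$K$.

After describing the setting and some examples, we compute the rate for a test set of any fixed size.
We then establish the four regimes, and finally determine which exponents occur in the third one.

\section{Related Work}

\emph{Set-valued classification} with a constraint on the expected size was studied by \citet{DH17}; see \citet{CDHL21} for a survey.
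\citet{CDH19} obtained its minimax rates under H\"older and margin assumptions, and showed that unlabeled data improves them.
They also showed that top-$K$ rules can be inconsistent for the average-$K$ optimum.
Like the comparison of \citet{LJS21}, this separation comes from the ambiguity of the task and persists with infinite data.
Ours occurs when both errors tend to zero.

\emph{List learning} is top-$K$ classification in the PAC model.
It was introduced by \citet{BCDMY22}, and the learnable classes were characterized by \citet{CP23}.
Building on \citet{HMMS26}, \citet{Pab26} obtained the optimal dependence of the sample complexity on the relevant dimension; see also \citet{LHJG26}.
In these works, the list size is bounded at every input and the realizable rate is $1/n$.
We use two of their tools: the one-inclusion predictor of \citet{HLW94} in its list form, and the linear-algebraic bound on its error.

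\emph{Classification with reject option} includes learners that answer only when all consistent hypotheses agree \citep{RS88,EW10}.
The rejection rate of such learners is controlled by the star number \citep{HY15,Han16}.
Our stars generalize this notion, and the simplest instances of our fourth regime rest on the same mechanism.
Closest to our aim, \citet{Jia26} recently determined the realizable minimax risk of every binary class when rejections and errors have fixed prices.
For nontrivial VC classes, that risk is of order $1/n$ in $n$, and the price affects the multiplicative factor.
We instead fix a budget and measure only the error, which changes the dependence on $n$.

Exponential rates also appear in \emph{universal learning} \citep{BHMHY21}, where the constants depend on the distribution.
All rates in this paper are uniform over distributions.

To our knowledge, the minimax rates of average-$K$ classification for general hypothesis classes had not been determined, and neither the gaps between them nor the interval of exponents $[2,3]$ had been observed.

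\section{From Top-$K$ to Average-$K$ Learning}

We first define the learning problem, then the configurations that govern it, and end with the questions that we answer.

\subsection{Hypothesis Classes and Plausible Labels}

Let $\X$ be a set, $\Y=\{1,\dots,C\}$ and $K\in\{1,\dots,C-1\}$.
A \emph{hypothesis} $h$ assigns to each $x\in\X$ a nonempty set $h(x)\subseteq\Y$ of admissible labels.
The main case is that of \emph{classifiers}, for which $h(x)$ is a single label.
Larger sets allow the task itself to be ambiguous.
We fix a class $\cH$ of hypotheses.

A distribution $P$ on $\X\times\Y$ is \emph{realizable} if, for some $h\in\cH$, we have $Y\in h(X)$ almost surely.
Its marginal on $\X$ is denoted $\mu$.
To avoid questions of measurability, all distributions have countable support.
We write $S_m$ for the first $m$ terms of an i.i.d.\ sequence with law $P$.

A \emph{sample} is a finite sequence $S$ of pairs $(x_i,y_i)$, with repetitions allowed, and $S^{-i}$ is $S$ without its $i$th pair.
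The sample is realizable if some $h\in\cH$ satisfies $y_i\in h(x_i)$ for all $i$.
The \emph{plausible labels} of $x$ given $S$ are
\[
L_S(x):=\{y\in\Y : S \text{ followed by } (x,y) \text{ is realizable}\}.
\]
This set shrinks as $S$ grows.
Under a realizable distribution, it almost surely contains the label of a test pair.

If $|L_S(x)|\le K$ for all $x$ and all nonempty $S$, then top-$K$ has no error after one example.
\emph{We assume throughout that $\cH$ is nontrivial, meaning that this is not the case.}

\subsection{Sharing the Budget}

A prediction is a vector $f\in[0,1]^{\Y}$, where $f(y)$ is the probability of including $y$ in the predicted set.
Its size is $|f|=\sum_y f(y)$, and its loss on the label $y$ is $1-f(y)$.

A \emph{batch rule} receives $S_n$ and the inputs of $N$ independent test pairs $(X'_i,Y'_i)\sim P$.
It returns $f_1,\dots,f_N$ with
\[
\sum_{i=1}^N|f_i|\le KN,
\qquad\text{and its error is}\qquad
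\E\Big[\frac1N\sum_{i=1}^N\big(1-f_i(Y'_i)\big)\Big].
\]
As $KN$ is an integer, such weights are the inclusion probabilities of random sets whose total size never exceeds $KN$.
For $N=1$, this is top-$K$ classification.
For general $N$, it is the protocol used in the experiments of \citet[Algorithm~1]{LJS21}.

A \emph{population rule} receives $S_n$ and $\mu$.
It returns a prediction $f_x$ for each $x$, with $\sum_x\mu(x)|f_x|\le K$, and its error is $\E[1-f_X(Y)]$ for an independent pair $(X,Y)\sim P$.
This is the constraint satisfied by the plug-in estimators of \citet[Section~7]{LJS21}, with random tie-breaking allowed.

In both cases, the budget must be respected for every training sample.
Let $\Risk_N(n)$ be the infimum over batch rules of the supremum of the error over realizable distributions.
Define $\Risk_\infty(n)$ in the same way for population rules.

\begin{proposition}\label{prop:mono}
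If $N\le N'$, then $\Risk_\infty(n)\le\Risk_{N'}(n)\le\Risk_N(n)$.
\end{proposition}

\begin{proof}
Given $N'$ inputs, apply a rule for $N$ inputs to each of the $N'$ cyclic windows of length $N$, and average the $N$ predictions that each input receives.
Given $\mu$ and a rule for $N'$ inputs, let $f_x=\frac1{N'}\sum_i\E[f_i\mid S_n,X'_i=x]$.
Both constructions respect the budget and preserve the error.
\end{proof}

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ denote comparisons for all large $n$, up to constants that depend on $\cH$, $C$ and $K$.
In Section~\ref{sec:fixed} only, the constants may also depend on $N$.

\subsection{Stars and Cubes}\label{sec:stars}

\begin{definition}[Stars and cubes]
Let $k\in\{1,\dots,C\}$.
A \emph{$k$-star} of size $m$ is a realizable sample $S$ of length $m$ such that $|L_{S^{-i}}(x_i)|\ge k$ for every $i$.
A \emph{$k$-cube} of size $m$ consists of inputs $x_1,\dots,x_m$ and $k$-element sets $B_1,\dots,B_m\subseteq\Y$ such that all samples $((x_i,y_i))_{i\le m}$ with $y_i\in B_i$ are realizable.
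These samples are its \emph{vertices}.
\end{definition}

In a star, the labels can be changed one at a time.
In a cube, they can all be changed independently.
Because the budget is shared, we also need to know whether these configurations can coexist with a few other uncertain inputs.

\begin{definition}[Anchored stars and cubes]
A \emph{profile} is a sequence $\ell\in\{1,\dots,C\}^p$, with $p\ge0$.
For \emph{anchors} $z\in\X^p$, not necessarily distinct, let
\[
\cA(z,\ell):=\{S\text{ realizable} : |L_S(z_j)|\ge\ell_j \text{ for all } j\le p\}.
\]
We denote by $\Star(\ell;k)$ the supremum, over all $z$, of the sizes of the $k$-stars in $\cA(z,\ell)$.
We denote by $\Cube(\ell;k)$ the same supremum for the $k$-cubes whose vertices all lie in $\cA(z,\ell)$.
An empty supremum is $0$.
\end{definition}

Each family $\cA(z,\ell)$ is \emph{hereditary}: it is closed under reordering and deleting pairs.
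Deleting inputs from a star or a cube leaves a star or a cube, so if one of these suprema is infinite, all sizes occur.
Neither supremum can increase when we increase $k$, increase an entry of $\ell$, or add an entry to $\ell$.
Every vertex of a $k$-cube is a $k$-star, so $\Cube(\ell;k)\le\Star(\ell;k)$.
By repeating a single pair, we also see that
\begin{equation}\label{eq:repeat}
\Cube(\ell;1)=\infty\quad\text{as soon as some $\cA(z,\ell)$ contains a nonempty sample.}
\end{equation}

The four numbers of Table~\ref{tab:rates} use either no anchor, or one anchor with more than $K$ plausible labels:
\[
D:=\Cube(\emptyset;K+1),\quad s:=\Star(\emptyset;K+1),\quad d:=\Cube(K+1;K),\quad t:=\Star(K+1;K).
\]
For classifiers, $D$ is the $K$-Natarajan dimension of list learning.
We have
\begin{equation}\label{eq:order}
D\le s\le t+1\qquad\text{and}\qquad d\le t,
\end{equation}
where $s\le t+1$ holds because any input of a $(K+1)$-star can serve as an anchor for the others.

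\subsection{Contributions}

We answer three questions.
\begin{enumerate}
\item What is the minimax rate when $N$ test inputs share the budget?
Theorem~\ref{thm:fixed} gives it up to constants, for every class and every $K$ and $N$.
\item For which classes is average-$K$ faster than top-$K$?
Theorem~\ref{thm:four} establishes Table~\ref{tab:rates}, and shows that this happens exactly when $s$ and $d$ are finite.
\item Which exponents are possible when the budget is shared over the input distribution?
Theorems~\ref{thm:four} and~\ref{thm:spectrum} show that, for $K\ge2$, the finite exponents form exactly the set $\{0,1\}\cup[2,3]$.
\end{enumerate}

\section{Introductory Examples}\label{sec:examples}

The following classes of classifiers will illustrate the results.

\paragraph{Example 1: ordered labels.}
Let $\cH$ consist of the nondecreasing maps from $\R$ to $\Y$, and let $K\ge2$.
If three inputs have the same label, the middle one is determined by the other two.
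A $2$-star therefore has size at most $2C$, and $t<\infty$.
After training, most inputs have a single plausible label, and the savings pay for the few uncertain ones.

\paragraph{Example 2: linear classifiers.}
Let $\X=\R^2$, and let each hypothesis return the first maximizer of $C$ affine scores.
The number of labelings of $m$ inputs is polynomial in $m$, so $D<\infty$.
However, among points of a circle that are all labeled $1$, any single point can be cut off and given any label.
Hence $s=\infty$.

\paragraph{Example 3: an occluded threshold.}
Let $\X=\R$, $C=3$ and $K=2$.
A hypothesis returns $3$ on an interval, possibly empty.
Outside that interval, it returns $1$ below a threshold and $2$ otherwise.

A $3$-star has at most one input labeled $1$, since the smaller of two such inputs could not be relabeled $2$.
Likewise, it has at most one input labeled $2$, and it has at most two labeled $3$.
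Thus $s\le4$.
A hypothesis changes label at most three times along the line, while a $2$-cube of size $m$ has a vertex with $m-1$ changes.
Thus $d\le4$.
Finally, the inputs $1,\dots,m$, all labeled $1$, form a $2$-star that leaves three plausible labels at $m+1$.
Thus $t=\infty$.

Here is the intuition for the rates in this example.
A region of mass about $1/n$ near the threshold has three plausible labels, and top-$2$ errs on a constant fraction of it.
Almost every other input may have two plausible labels, because a short interval could be hidden there.
Average-$2$ gives up the label $3$ on a mass $1/n$ of these inputs.
An unobserved interval has mass about $1/n$ at most, so this costs about $n^{-2}$.
If $\mu$ is known, the label can instead be given up in neighborhoods of mass $n^{-2}$ of the training inputs, and the cost falls to $n^{-3}$.

\section{What Is the Rate on a Test Set of Fixed Size?}\label{sec:fixed}

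\subsection{A Formula for the Exponent}

Fix $N$.
For a profile $\ell$ of length $p\le N$, we say that $(\ell;k)$ is \emph{over budget} if
\[
\ell_1+\dots+\ell_p+(N-p)k>KN.
\]
Let $\sigma_N$ be the least length of $\ell$ among the pairs over budget with $\Star(\ell;k)=\infty$.
Define $\kappa_N$ in the same way with $\Cube(\ell;k)=\infty$.
Nontriviality and \eqref{eq:repeat}, applied to $N$ copies of one anchor, give $0\le\sigma_N\le\kappa_N\le N$.

\begin{theorem}[Exact rate for $N$ test inputs]\label{thm:fixed}
For every nontrivial class and every $N\ge1$,
\[
\Risk_N(n)\asymp n^{-\gamma_N},\qquad\text{where}\qquad\gamma_N:=\min(\kappa_N,\ \sigma_N+1).
\]
The lower bound also holds for batch rules that know $\mu$.
\end{theorem}

\subsection{Discussion of Theorem~\ref{thm:fixed}}

An anchor stays uncertain if it is rare enough to be absent from the training set.
Each anchor needed to exceed the budget therefore contributes a factor $1/n$.
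Once the budget is exceeded, a plausible label must be discarded.
On a cube, that label is correct with constant probability.
On a star, it may be correct with probability only $1/n$, which accounts for the term $+1$.

For $N=1$, the formula gives $\gamma_1=0$ if $D=\infty$ and $\gamma_1=1$ otherwise, the known dichotomy of list learning.
In Example~1, only $k=1$ gives infinite stars, and an anchor can have $C$ plausible labels.
Hence $\gamma_N=\lfloor N(K-1)/(C-1)\rfloor+1$.

\subsection{Proof of the Upper Bound}

The usual leave-one-out argument does not apply directly within $\cA(z,\ell)$, because revealing the test label may remove the uncertainty at the anchors.
The first lemma shows that, for a random training size, this event is rare as well.

\begin{lemma}\label{lem:loo}
Let $\cA$ be a hereditary family.
For each sample $T$, let $\Phi(T)$ be a set of positions of $T$, with $|\Phi(T)|\le b$ whenever $T\in\cA$.
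Let $M$ be uniform on $\{u,\dots,u+w-1\}$.
Form $T$ by inserting a pair drawn from $P$ into $S_M$ at a uniform position $I$, all draws being independent.
Then
\[
\PP\big[S_M\in\cA,\ I\in\Phi(T)\big]\le\Big(\frac1w+\frac b{u+1}\Big)\PP[S_u\in\cA].
\]
\end{lemma}

\begin{proof}
The sequence $a(m)=\PP[S_m\in\cA]$ is nonincreasing.
Given $M=m$, the sample $T$ has law $P^{m+1}$ and is independent of $I$.
Also, $T\in\cA$ implies $S_m\in\cA$.
Separating the cases $T\notin\cA$ and $T\in\cA$, we bound the conditional probability by
\[
\big(a(m)-a(m+1)\big)+\frac{b}{m+1}\,a(m+1).
\]
When we average over $m$, the first term telescopes and contributes at most $a(u)/w$.
The second is at most $b\,a(u)/(u+1)$.
\end{proof}

For a profile $\ell$ of length $p$, let $a_\ell(m):=\PP[S_m\in\cA(Z,\ell)]$, where $Z\sim\mu^p$ is independent of $S_m$.
This is nonincreasing in $m$, and $a_\emptyset=1$.
We write $(\ell,k)$ for the profile $\ell$ extended by the entry $k$.

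\begin{lemma}\label{lem:moments}
For all integers $u\ge0$ and $w\ge1$, and whenever $\Star(\ell;k)<\infty$,
\begin{equation}\label{eq:step}
a_{(\ell,k)}(u+w)\le\Big(\frac1w+\frac{\Star(\ell;k)}{u+1}\Big)a_\ell(u).
\end{equation}
Consequently, if $\Star(\ell_1,\dots,\ell_j;\ell_{j+1})<\infty$ for all $0\le j<p$, then $a_\ell(m)=O(m^{-p})$, uniformly in $P$.
\end{lemma}

\begin{proof}
Condition on $Z=z$, and let $\Phi(T)=\{i:|L_{T^{-i}}(x_i)|\ge k\}$.
If $T\in\cA(z,\ell)$, its subsample indexed by $\Phi(T)$ is a $k$-star in $\cA(z,\ell)$.
So Lemma~\ref{lem:loo} applies with $b=\Star(\ell;k)$.
After averaging over $z$, it bounds $\E[a_{(\ell,k)}(M)]$, which is at least $a_{(\ell,k)}(u+w)$.
The last claim follows by induction on $p$, with $u=\lfloor m/2\rfloor$ and $w=m-u$.
\end{proof}

The next lemma is a form of the one-inclusion bound for lists \citep{HLW94,CP23}.
We include a short proof, adapted from the dimension count of \citet{HMMS26} and \citet{Pab26}, without optimizing the constant.

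\begin{lemma}\label{lem:lists}
Let $V\subseteq\Y^m$.
Suppose that no projection of $V$ on a set $J$ of $\delta+1$ coordinates contains $B^J$ for a set $B$ of $k+1$ labels.
Then there are maps $\Lambda_1,\dots,\Lambda_m$ from $\Y^{m-1}$ to sets of at most $k$ labels such that, for each $v\in V$, at most $2^C\delta$ indices $i$ satisfy $v_i\notin\Lambda_i(v^{-i})$.
\end{lemma}

\begin{proof}
Fix $B\subseteq\Y$ of size $k+1$.
A \emph{$B$-edge in direction $i$} is a set of $k+1$ vectors that agree outside coordinate $i$ and take all the values of $B$ there.
We claim that every $W\subseteq V$ contains at most $\delta|W|$ $B$-edges.

Let $U$ be a basis of $\{g\in\R^\Y:\sum_{y\in B}g(y)=0\}$.
Together with the constant function $1$, it forms a basis of $\R^\Y$.
So the products $v\mapsto\prod_ig_i(v_i)$ with $g_i\in U\cup\{1\}$ span $\R^W$.
Call the number of constant factors the \emph{weight} of a product.
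Suppose that $g_i=1$ on a set $J$ of size $\delta+1$, and choose $y\in B^J$ outside the projection of $V$.
Then
\[
\prod_{i\in J}\one[v_i=y_i]\prod_{i\notin J}g_i(v_i)=0\qquad\text{for all }v\in W.
\]
Each indicator is $1/(k+1)$ plus an element of the span of $U$.
Expanding therefore expresses our product in terms of products of smaller weight.
It follows that $\R^W$ has a basis consisting of $|W|$ products of weight at most $\delta$.

The $B$-edges of $W$ in direction $i$ are disjoint, so summation over these edges gives linearly independent functionals on $\R^W$.
They vanish on every product with $g_i\in U$.
Their number is thus at most the number of basis products with $g_i=1$.
Summing over $i$ proves the claim.

By the claim and Hall's theorem, we can assign each $B$-edge of $V$ to one of its elements so that no element receives more than $\delta$ of them.
Do so for every $B$.
Let $\Lambda_i(v^{-i})$ consist of the labels $y$ such that the vector obtained by inserting $y$ at position $i$ belongs to $V$ and has received no edge in direction $i$.
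If there were $k+1$ such labels, they would form an edge assigned to none of its elements.
Finally, each $v\in V$ has received at most $2^C\delta$ edges.
\end{proof}

Suppose that $\delta=\Cube(\ell;k+1)$ is finite, and fix anchors $z$.
We obtain a predictor $\Lambda_{z,\ell}(S,x)$ of size at most $k$ as follows.
Insert $x$ at a uniform position $I$ among the inputs of $S$.
Let $V$ be the set of labelings of this input sequence that give a sample in $\cA(z,\ell)$.
Since that family is hereditary, Lemma~\ref{lem:lists} applies to $V$, and we fix one choice of its maps for each input sequence.
Return $\Lambda_I$ evaluated at the labels of $S$.
Lemma~\ref{lem:loo}, with $\Phi(T)$ the set of positions whose label is missed, gives
\begin{equation}\label{eq:listerror}
\PP\big[S_M\in\cA(z,\ell),\ Y\notin\Lambda_{z,\ell}(S_M,X)\big]\le\Big(\frac1w+\frac{2^C\delta}{u+1}\Big)\PP[S_u\in\cA(z,\ell)].
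\end{equation}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:fixed}]
Let $p=\sigma_N$.
Call $\lambda\in\{1,\dots,C\}^N$ \emph{excessive} if it is nonincreasing and its sum exceeds $KN$.
In that case, $(\lambda_1,\dots,\lambda_j;\lambda_{j+1})$ is over budget for every $j<N$.
For $j<p$, its stars have bounded size by the definition of $\sigma_N$.
Lemma~\ref{lem:moments} therefore gives
\begin{equation}\label{eq:excessive}
a_{(\lambda_1,\dots,\lambda_p)}(m)=O(m^{-p})\qquad\text{for every excessive }\lambda.
\end{equation}

\emph{Case $\kappa_N=p$.}
Return the sets $L_{S_n}(X'_i)$ if they fit in the budget, and empty sets otherwise.
An error requires their sorted sizes to be excessive.
By \eqref{eq:excessive} and a union bound over $\lambda$ and over the orderings of the test inputs, this has probability $O(n^{-p})$.

\emph{Case $\kappa_N>p$.}
Then $p<N$.
Draw $M$ uniformly from $\{\lceil n/2\rceil,\dots,n\}$, and return the sets $L_{S_M}(X'_i)$ if they fit in the budget.
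Otherwise, let $z$ list $p$ test inputs with the most plausible labels, and let $\ell_1\ge\dots\ge\ell_p$ be their numbers of plausible labels.
Set
\[
k=\Big\lfloor\frac{KN-\ell_1-\dots-\ell_p}{N-p}\Big\rfloor.
\]
We have $k<C$, since the budget was exceeded.
We have $\Cube(\ell;1)=\infty$ by \eqref{eq:repeat}, so $(\ell;1)$ is not over budget, as $p<\kappa_N$.
Hence $k\ge1$.
The pair $(\ell;k+1)$ is over budget, so $\Cube(\ell;k+1)<\infty$.

Return all plausible labels at the $p$ selected inputs, and $\Lambda_{z,\ell}(S_M,X'_i)$ at each of the others.
This respects the budget.
If the label $Y'_i$ is missed, then
\[
S_M\in\cA(z,\ell)\qquad\text{and}\qquad Y'_i\notin\Lambda_{z,\ell}(S_M,X'_i)
\]
for some such profile $\ell$, which is a prefix of an excessive vector, and for some $z=(X'_{i_1},\dots,X'_{i_p})$ with distinct indices different from $i$.
There are boundedly many choices of the profile and the indices.
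For each, condition on $z$, apply \eqref{eq:listerror}, and average over $z$.
The probability is $O(1/n)\,a_\ell(\lceil n/2\rceil)$, which is $O(n^{-p-1})$ by \eqref{eq:excessive}.
\end{proof}

\subsection{Proof of the Lower Bound}

An \emph{experiment} consists of a finite index set with a probability vector $\nu$, an input $x_j$ for each index $j$, and random labels $\theta_j$ such that the sample $((x_j,\theta_j))_j$ is always realizable.
Each example is $(x_j,\theta_j)$ for an index $j\sim\nu$ drawn independently of $\theta$.
Given $\theta$, this defines a realizable distribution, whose marginal does not depend on $\theta$.

Let $\pi_j(y)$ be the probability that $\theta_j=y$, given the training indices and labels.
For a threshold $\beta>0$, let $c_j$ be the number of labels $y$ with $\pi_j(y)\ge\beta$.

\begin{lemma}\label{lem:bayes}
In any experiment, with test indices $I_1,\dots,I_N$,
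\[
\Risk_N(n)\ge\frac\beta N\,\E\Big[\Big(\sum_{i=1}^Nc_{I_i}-KN\Big)^+\Big]
\qquad\text{and}\qquad
\Risk_\infty(n)\ge\beta\,\E\Big[\Big(\sum_j\nu_jc_j-K\Big)^+\Big].
\]
\end{lemma}

\begin{proof}
Condition on all the indices and on the training labels.
A prediction $f$ at index $j$ has expected loss $\sum_y\pi_j(y)(1-f(y))$.
This is nonnegative and at least $\beta(c_j-|f|)$.
Sum over the test inputs, or average with respect to $\nu$, and use the budget constraint.
The worst-case error of a rule is at least its average error over $\theta$.
\end{proof}

\begin{lemma}\label{lem:hard}
Let $\ell$ have length $p$, let $m\ge1$, and let $\alpha>0$ satisfy $p\alpha<1$.
Put $\beta_0=2^{-C}/((p+1)C)$.
Suppose either that $\Cube(\ell;k)=\infty$ and $\beta=\beta_0$, or that $\Star(\ell;k)=\infty$ and $\beta=\beta_0/m$.

Then there is an experiment with $p$ anchor indices of mass $\alpha$ each, and $m$ ordinary indices of equal mass, with the following property.
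With probability at least $(1-p\alpha)^n/2$, we have $c_j\ge\ell_j$ at each anchor $j$, and $c_i\ge k$ at each ordinary index $i$ absent from the training sample.
\end{lemma}

\begin{proof}
The inputs are those of an anchored cube or star of size $m$, together with its anchors $z$.
For each sample $v\in\cA(z,\ell)$ on the ordinary indices, fix sets $E_j(v)\subseteq L_v(z_j)$ of size $\ell_j$.
To \emph{extend} $v$ when $p\ge1$, draw $(j,y)$ uniformly among the at most $pC$ pairs with $y\in E_j(v)$, and give label $y$ to anchor $j$.
Then choose a hypothesis that realizes both $v$ and $(z_j,y)$, and give the other anchors labels that it admits.

For a cube, let $\theta$ extend a uniform vertex $v$.
Suppose that no anchor is drawn in training.
At an unseen ordinary index $i$, the posterior is uniform on $B_i$.
For each anchor $j$, some set $E$ equals $E_j(v)$ with posterior probability at least $2^{-C}$.
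Given $v$, the observations are independent of the extension.
So each of the $\ell_j$ labels of $E$ has posterior probability at least $2^{-C}/(pC)$.

For a star $S$, fix sets $B_i\subseteq L_{S^{-i}}(x_i)$ of size $k$.
With probability $1/2$, let $\theta$ extend $S$.
Otherwise, draw $i$ and $y\in B_i$ uniformly, replace the $i$th label of $S$ by $y$, and label the anchors in any realizable way.
Suppose that the first alternative occurs and that no anchor is drawn in training.
Every outcome compatible with the observed labels has posterior probability at least its prior probability.
This gives at least $1/(2pC)$ for each label of $E_j(S)$ at anchor $j$, and at least $1/(2mk)$ for each label of $B_i$ at an unseen index $i$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:fixed}]
Take a pair $(\ell;k)$ that attains $\kappa_N$ or $\sigma_N$, with $\ell$ of length $p$.
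Apply Lemma~\ref{lem:hard} with $m=2n$ and $\alpha=1/(2Nn)$.
Its event has probability at least $1/4$, and the unseen ordinary indices have total mass at least $1/4$.
With conditional probability at least $\alpha^p4^{-N}$, the test indices are the $p$ anchors followed by $N-p$ unseen ordinary indices.
In that case, $\sum_ic_{I_i}\ge KN+1$.
Lemma~\ref{lem:bayes} gives $\Risk_N(n)\gtrsim\beta n^{-p}$, which is of order $n^{-\kappa_N}$ for the cube and $n^{-\sigma_N-1}$ for the star.
The marginal is fixed in each experiment, so knowing it does not help.
\end{proof}

\section{When Is Average-$K$ Faster Than Top-$K$?}

\subsection{The Four Regimes}

Let $N_0:=C-K+1$.
This is the smallest test set in which one input can receive all $C$ labels while each of the others receives $K-1$.
By \eqref{eq:order}, every class belongs to exactly one of the cases below.

\begin{theorem}[Characterization of the regimes]\label{thm:four}
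Let $\cH$ be nontrivial and $N_0\le N\le\infty$.
The following statements hold with constants independent of $N$.
\begin{enumerate}
\item[(i)] If $D=\infty$, then $\Risk_N(n)\asymp1$.
\item[(ii)] If $D<\infty$ and $\max(s,d)=\infty$, then $\Risk_N(n)\asymp n^{-1}$.
\item[(iii)] If $\max(s,d)<\infty$ and $t=\infty$, then $n^{-3}\lesssim\Risk_N(n)\lesssim n^{-2}$.
Moreover, $\Risk_N(n)\asymp n^{-2}$ for $N_0\le N\le n$.
\item[(iv)] If $t<\infty$, then $N/N_0<\gamma_N\le N$ for finite $N$, and $\Risk_\infty(n)=e^{-\Theta(n)}$.
\end{enumerate}
\end{theorem}

Since $\Risk_1(n)\asymp1$ in case (i) and $\Risk_1(n)\asymp1/n$ in the other cases, we obtain the comparison that motivated this work.

\begin{corollary}\label{cor:gain}
We have $\Risk_\infty(n)/\Risk_1(n)\to0$ if and only if $s$ and $d$ are finite.
In that case, already $\Risk_{N_0}(n)\lesssim\Risk_1(n)^2$.
Otherwise, $\Risk_\infty(n)\asymp\Risk_1(n)$.
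\end{corollary}

\subsection{Discussion of Theorem~\ref{thm:four}: Two Obstructions}

There are exactly two reasons for average-$K$ not to improve the rate.
If $s=\infty$, as in Example~2, almost all inputs can have more than $K$ plausible labels.
If $d=\infty$, a rare input can need an extra label while all the others need each of their $K$ labels.
The second obstruction can occur without the first.
For instance, take all classifiers on $\mathbb N\cup\{z\}$ with values in $\{1,\dots,K\}$ on $\mathbb N$ and any value at $z$; then $s=1$ and $d=\infty$.
For $K=1$, we always have $d=\infty$ by \eqref{eq:repeat}, so a faster rate requires $K\ge2$.

Example~1 belongs to case (iv).
Example~3 belongs to case (iii) and has $N_0=2$.
For this class, sharing the budget between just two inputs improves the rate from $n^{-1}$ to $n^{-2}$.

\subsection{Proof of Theorem~\ref{thm:four}}

By Proposition~\ref{prop:mono}, lower bounds on $\Risk_\infty$ and upper bounds on $\Risk_{N_0}$ hold for all $N\ge N_0$.

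\begin{proof}[Lower bounds on $\Risk_\infty$]
We combine Lemmas~\ref{lem:bayes} and~\ref{lem:hard} in three ways.

First, take $\ell=\emptyset$, $k=K+1$ and $m=2(K+1)n$.
On the event of Lemma~\ref{lem:hard}, we have $\sum_j\nu_jc_j\ge(K+1)(1-n/m)=K+1/2$, so $\Risk_\infty(n)\ge\beta/4$.
This is of order $1$ if $D=\infty$, and of order $1/n$ if $s=\infty$.

Second, take $\ell=(K+1)$, $k=K$, $\alpha=1/(2n)$ and $m=4Kn^2$.
With probability at least $1/4$,
\[
\sum_j\nu_jc_j\ge(K+1)\alpha+K(1-\alpha)\Big(1-\frac nm\Big)\ge K+\alpha-\frac{Kn}m=K+\frac\alpha2.
\]
So $\Risk_\infty(n)\ge\beta\alpha/8$.
This is of order $1/n$ if $d=\infty$, and of order $n^{-3}$ if $t=\infty$.

Third, take $\ell=(K+1)$, $k=m=1$ and $\alpha=1-1/(2K+2)$, which is possible for every nontrivial class by \eqref{eq:repeat}.
The anchor alone contributes $K+1/2$ to the sum.
Thus $\Risk_\infty(n)\gtrsim(2K+2)^{-n}$.
\end{proof}

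\begin{proof}[Polynomial upper bounds]
If $D<\infty$, then $\gamma_1=1$ and $\Risk_{N_0}(n)\le\Risk_1(n)\lesssim1/n$.

Next, let $(\ell;k)$ be over budget for $N$ inputs, with $\ell$ of length $p$.
There are three possibilities.
\begin{itemize}
\item If $k\ge K+1$, then $\Star(\ell;k)\le s$.
\item If $k=K$, then some $\ell_j$ exceeds $K$, so $\Cube(\ell;k)\le d$ and $\Star(\ell;k)\le t$.
\item If $k\le K-1$, then $KN<pC+(N-p)(K-1)$, that is, $p>N/N_0$.
\end{itemize}
If $s$ and $d$ are finite, this gives $\sigma_{N_0}\ge1$ and $\kappa_{N_0}\ge2$.
Theorem~\ref{thm:fixed} then yields $\Risk_{N_0}(n)\lesssim n^{-2}$.
If $t$ is finite, so is $s$, and we get $\gamma_N\ge\sigma_N>N/N_0$.
Also, $\gamma_N\le\kappa_N\le N$.
\end{proof}

\begin{proof}[Exponential upper bound]
Let $t<\infty$ and $w=4^{N_0+1}$.
Let $\ell^{(j)}=(K+1,K,\dots,K)$ have length $j$.
As we build this profile one entry at a time, the star numbers in \eqref{eq:step} are at most $t+1$.
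Starting from $u=(t+1)w$, each step therefore contributes a factor at most $2/w$, and
\[
a_{\ell^{(j)}}\big((t+1+j)w\big)\le(2/w)^j.
\]
Take $j=\lfloor n/w\rfloor-t-1$ and $N=jN_0$, and return the sets $L_{S_n}(X'_i)$ whenever they fit in the budget.
If $r$ of these sets have size at least $K$, their total size is at most $(K-1)N+rN_0$.
So if they do not fit, then $r>j$ and one of them has size at least $K+1$.
There are at most $N2^N\le4^N$ ways to choose that input and $j-1$ others.
Hence
\[
\Risk_\infty(n)\le\Risk_N(n)\le4^N(2/w)^j=2^{-j}.\qedhere
\]
\end{proof}

\begin{proof}[Lower bound for $N\le n$ in case (iii)]
This is the only step in which the marginal is hidden from the learner.
Let $S=((x_i,y_i))_{i\le m}$ be a $K$-star with an anchor $z$ such that $|L_S(z)|\ge K+1$.
Fix $K$-element sets $B_i\subseteq L_{S^{-i}}(x_i)$ containing $y_i$.
Draw $i^*$ uniformly and $y^*$ uniformly in $B_{i^*}$, and replace the label at $i^*$ by $y^*$.
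If $y^*=y_{i^*}$, label the anchor uniformly in a fixed $(K+1)$-element subset of $L_S(z)$.
Otherwise, label it in any realizable way.

Let $\alpha=1/(8n)$.
Each example uses the anchor with probability $\alpha$, the index $i^*$ with probability $\alpha$, and a uniform index in $\{1,\dots,m\}$ otherwise.
Reveal all $n+N$ indices to the learner.
Let $E$ be the event that they are distinct, that one test index is the anchor, and that the training labels agree with $S$.
As $m\to\infty$,
\[
\PP[E]\ge N\alpha(1-2\alpha)^{n+N-1}-o(1).
\]
Since $(1-2\alpha)^{2n-1}>1/2$, we can choose $m$ so that $\PP[E]\ge N\alpha/2$.

Fix an observation in $E$.
Up to a common factor, the likelihood of $(i^*,y^*)$ is $1$ if $i^*$ is not a revealed index.
If it is one, the likelihood is $W=1+\alpha m/(1-2\alpha)$, unless $y^*$ contradicts a training label, in which case it is $0$.
For an ordinary test index $i$ and $y\in B_i$, the posterior probability of $(i^*,y^*)=(i,y)$ is thus at least
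\[
\frac{W/(mK)}{1+2nW/m}\ge\frac1{K(1/\alpha+2n)}=\frac1{10Kn}.
\]
For each $i^*$, the choice $y^*=y_{i^*}$ has the largest likelihood.
This event therefore has posterior probability at least $1/K$, and $K+1$ labels of the anchor each have posterior probability at least $1/(K(K+1))$.

In total, $KN+1$ labels of the test inputs have posterior probability at least $\beta=1/(10K(K+1)n)$.
As in Lemma~\ref{lem:bayes}, the conditional error is at least $\beta/N$.
We conclude that $\Risk_N(n)\ge\alpha\beta/2\gtrsim n^{-2}$.
\end{proof}

\section{Which Rates Occur Between $n^{-3}$ and $n^{-2}$?}

In case (iii), all classes have the same rate as long as the test set is no larger than the training set.
For population rules, the rate depends on how well one can find inputs that are likely to share the label of a training input.
We measure this with the matchings of low crossing number used in range searching \citep{CW89}.

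\begin{definition}[Crossing exponent]
A class of classifiers admits the \emph{crossing exponent} $\rho\ge1$ if there is a constant $b$ with the following property.
For every even $M$, any $M$ inputs, not necessarily distinct, can be split into pairs so that each $h\in\cH$ gives different labels to the two members of at most $bM^{1-1/\rho}$ pairs.
\end{definition}

\begin{theorem}\label{thm:crossing}
Let $K\ge2$, and let $\cH$ be a class of classifiers with $s<\infty$ that admits the crossing exponent $\rho$.
Then $\Risk_\infty(n)\lesssim n^{-1-2/\rho}$.
\end{theorem}

\begin{theorem}[All exponents occur]\label{thm:spectrum}
For all $2\le K<C$ and every $\gamma\in[2,3]$, there is a class of classifiers on a countable domain such that $\Risk_\infty(n)\asymp n^{-\gamma}$.
\end{theorem}

In Example~3, pairing consecutive inputs gives $\rho=1$ and $b=3$.
Theorems~\ref{thm:four} and~\ref{thm:crossing} thus confirm the three rates anticipated in Section~\ref{sec:examples}:
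\[
\Risk_1(n)\asymp n^{-1},\qquad\Risk_N(n)\asymp n^{-2}\ \text{ for }2\le N\le n,\qquad\Risk_\infty(n)\asymp n^{-3}.
\]

\subsection{Proof of Theorem~\ref{thm:crossing}}

The rule uses half of the sample to build sets that make no error but slightly exceed the budget.
It uses the other half to remove the excess.

\paragraph{The excess.}
Let $S$ be the first $\lceil n/2\rceil$ training pairs, and denote the remaining ones by $(X_i,Y_i)$, $i\le n'=\lfloor n/2\rfloor$.
Choose sets $G(x)\supseteq L_S(x)$ of size $\max(K,|L_S(x)|)$, and let
\[
\alpha=\sum_x\mu(x)|G(x)|-K,\qquad\text{so that}\qquad0\le\alpha\le C\,\mu\{x:|L_S(x)|>K\}.
\]
Since $\Star(\ell;K+1)\le s$ for all $\ell$, Lemma~\ref{lem:moments} gives
\begin{equation}\label{eq:third}
\E[\alpha^3]\le C^3a_{(K+1,K+1,K+1)}(\lceil n/2\rceil)\lesssim n^{-3}.
\end{equation}
If $\alpha=0$, return $G$.
If $\alpha>1/8$, which has probability $O(n^{-3})$, return empty sets.
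We now condition on $S$ and assume that $0<\alpha\le1/8$.

\paragraph{A notion of neighborhood.}
Let $M$ be the largest even integer not exceeding $n'/(8\alpha)$.
Draw $M$ independent inputs from $\mu$, and pair them as in the definition of the crossing exponent.
Let $U$ be the input at a uniform position and $U'$ its partner.
Both have law $\mu$, and
\begin{equation}\label{eq:cross}
\PP[h(U)\ne h(U')]\le2bM^{-1/\rho}\qquad\text{for all }h\in\cH.
\end{equation}
On the support of $\mu$, let $g(x,x')=\PP[U=x,U'=x']/(\mu(x)\mu(x'))$.
This function is known to the rule, and has $\mu$-mean $1$ in each argument.
A union bound over the position of the partner shows that $g\le M$.

\paragraph{Removing the excess.}
Start with weight $1$ on each label of $G(x)$.
Call $x$ \emph{exhausted} once more than $1/2$ has been subtracted from its weights in total.
For $i=1,\dots,n'$ in turn, and for each $x$ that is not exhausted, subtract
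\[
\frac{4\alpha}{n'}\,g(X_i,x)
\]
from the weight of one label of $G(x)\setminus\{Y_i\}$.
Such a label exists because $K\ge2$.
The amount subtracted is at most $4\alpha M/n'\le1/2$, so the weights stay nonnegative.
At the end, return the weights if their mean size is at most $K$, and empty sets otherwise.

Step $i$ lowers the mean size by $(4\alpha/n')\xi_i$, where
\[
\xi_i=\sum_{x\text{ not exhausted}}\mu(x)g(X_i,x)\in[0,1].
\]
Given the earlier steps, the mean of $\xi_i$ is the mass of the inputs that are not exhausted.
As long as the mean size has been lowered by less than $\alpha$, this mass is at least $1-2\alpha\ge3/4$.
Redefine $\xi_i=1$ at all later steps.
The budget can fail only if $\sum_i\xi_i<n'/4$.
By the Azuma--Hoeffding inequality, this has probability at most $e^{-n'/2}$.

\paragraph{The error.}
Let $h$ be the target classifier.
The label $h(x)$ belongs to $G(x)$, and step $i$ can lower its weight only if $h(x)\ne h(X_i)$.
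By \eqref{eq:cross}, the expected weight removed from the correct label of a test input is at most
\[
\sum_{i=1}^{n'}\frac{4\alpha}{n'}\,\E\Big[\sum_x\mu(x)g(X_i,x)\one[h(x)\ne h(X_i)]\Big]
=4\alpha\,\PP[h(U)\ne h(U')]\lesssim\alpha^{1+1/\rho}n^{-1/\rho}.
\]
By \eqref{eq:third} and Jensen's inequality, $\E[\alpha^{1+1/\rho}]\lesssim n^{-1-1/\rho}$.
The total error is therefore $O(n^{-1-2/\rho}+n^{-3}+e^{-n'/2})=O(n^{-1-2/\rho})$.\qed

\subsection{Proof of Theorem~\ref{thm:spectrum}}

Let $\cF$ be a family of subsets of a countable set $\Omega$.
We assume that it contains $\emptyset$ and that two distinct members share at most one point.
Let $\X=\Omega\cup\{z\}$, where $z$ is a new point.
The class $\cH_\cF$ consists of the classifiers
\[
h_{F,y,y'}(x)=\begin{cases}y&\text{if }x\in F,\\K&\text{if }x\in\Omega\setminus F,\\y'&\text{if }x=z,\end{cases}
\qquad F\in\cF,\quad1\le y\le K-1,\quad1\le y'\le K+1.
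\]
Only $z$ can have more than $K$ plausible labels, and only while it is unobserved.
Thus $s\le1$, and a cube counted by $d$ lies in $\Omega$.
Such a cube cannot have three inputs, since the labelings $(1,1,1)$ and $(1,1,K)$ would require two members of $\cF$ with two common points.
Thus $d\le2$, and Theorem~\ref{thm:four} gives $\Risk_\infty(n)\lesssim n^{-2}$.

\paragraph{The case $\gamma=3$.}
Let $\cF$ consist of $\emptyset$ and the singletons of $\Omega=\mathbb N$.
Distinct points labeled $K$ form a $K$-star anchored at $z$, so $t=\infty$.
Sorting the inputs, with $z$ last, and pairing consecutive ones gives the crossing exponent $1$.
Theorems~\ref{thm:four} and~\ref{thm:crossing} yield $\Risk_\infty(n)\asymp n^{-3}$.

\medskip
For the other exponents, we use the following lower bound.

\begin{lemma}\label{lem:cover}
Let $\Omega'\subseteq\Omega$ be finite, and let $F_1,\dots,F_Q\in\cF$ be subsets of $\Omega'$.
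Let $\mu$ give mass $\alpha=1/(2n)$ to $z$ and spread the rest uniformly on $\Omega'$.
Call a point \emph{covered} if it lies in at least $j\ge1$ of the sets $F_i$ that contain no training input.
Suppose that, with probability at least $3/4$, the uncovered points of $\Omega'$ have mass at most $1/(4Kn)$.
Then
\[
\Risk_\infty(n)\ge\frac{j}{64KQn}.
\]
\end{lemma}

\begin{proof}
Consider the experiment indexed by $\Omega'\cup\{z\}$ whose labels are given by a random $h_{F,y,y'}$.
Here $F,y,y'$ are independent, $y$ and $y'$ are uniform, and $F$ is empty with probability $1/2$ and otherwise uniform among the $F_i$.
The point $z$ is drawn in training with probability at most $1/2$.
So, with probability at least $1/8$, the set $F$ is empty, $z$ is unobserved, and the uncovered mass is at most $1/(4Kn)=\alpha/(2K)$.

On this event, every compatible triple $(F,y,y')$ has posterior probability at least its prior probability.
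With $\beta=j/(2KQ)$, we get $c_z=K+1$, and $c_x=K$ at every covered point.
Hence
\[
\sum_x\mu(x)c_x\ge(K+1)\alpha+K\Big(1-\alpha-\frac\alpha{2K}\Big)=K+\frac\alpha2,
\]
and Lemma~\ref{lem:bayes} gives $\Risk_\infty(n)\ge\beta\alpha/16$.
\end{proof}

\paragraph{The case $\gamma=2$.}
Let $\Omega$ be the disjoint union of the planes $\mathbb F_q^2$ over the primes $q$, and let $\cF$ consist of $\emptyset$ and their nonvertical lines.
Given $n$, Bertrand's postulate provides a prime $q\in[2Kn,4Kn]$.
Its plane has $Q=q^2$ such lines, with $q$ through each point.
If a point is not a training input, each training input lies on at most one line through it.
At least $j=\lceil q/2\rceil$ of these lines then contain no training input.
The uncovered mass is thus always at most $n/q^2\le1/(4Kn)$.
Lemma~\ref{lem:cover} gives $\Risk_\infty(n)\gtrsim n^{-2}$, which matches the upper bound.

\paragraph{The case $2<\gamma<3$.}
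Let $\rho=2/(\gamma-1)\in(1,2)$ and $r=\lceil\rho/(2-\rho)\rceil$.
For a prime $q>r$, let $\mathcal L_q$ be the set of the $rq$ lines of $\mathbb F_q^2$ with slopes $0,\dots,r-1$.
We keep only a random part of each plane.

\begin{lemma}\label{lem:sparse}
There is a constant $\Gamma$ such that, for every large prime $q$, some set $\Omega_q\subseteq\mathbb F_q^2$ has the following properties.
\begin{enumerate}
\item[(a)] Every line of $\mathcal L_q$ contains between $q^{\rho-1}/2$ and $2q^{\rho-1}$ points of $\Omega_q$. In particular, $q^\rho/2\le|\Omega_q|\le2q^\rho$.
\item[(b)] For any $j$ lines of $\mathcal L_q$, at most $\Gamma j^\rho$ points of $\Omega_q$ lie on two or more of them.
\end{enumerate}
\end{lemma}

\begin{proof}
Keep each point independently with probability $q^{\rho-2}$.
By the Chernoff bound and a union bound, (a) holds with probability tending to $1$.
It implies (b) for $j\ge q$ if $\Gamma\ge2$.

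Let $1\le j<q$ and $\Gamma\ge\max(e,1/(2-\rho))$.
Any $j$ lines have at most $j^2$ intersection points.
The probability that at least $\Gamma j^\rho$ of them are kept is at most
\[
\Big(\frac{ej^2q^{\rho-2}}{\Gamma j^\rho}\Big)^{\Gamma j^\rho}
=\Big(\frac e\Gamma\Big(\frac jq\Big)^{2-\rho}\Big)^{\Gamma j^\rho}
\le\Big(\Big(\frac e\Gamma\Big)^\Gamma\frac jq\Big)^j.
\]
There are at most $(erq/j)^j$ choices of the lines.
Choose $\Gamma$ so that $er(e/\Gamma)^\Gamma\le1/4$.
The total probability of these failures is then at most $\sum_{j\ge1}4^{-j}=1/3$.
\end{proof}

Let $\Omega$ be the disjoint union of these sets $\Omega_q$.
Let $\cF$ consist of $\emptyset$ and the intersections of each $\Omega_q$ with the lines of $\mathcal L_q$.
Every point of $\Omega$ lies in $r$ members of $\cF$.
Property (b) holds for any $j$ members of $\cF$, because $\sum_qj_q^\rho\le(\sum_qj_q)^\rho$.

\emph{Upper bound.}
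By Theorem~\ref{thm:crossing}, it suffices to show that $\cH_\cF$ admits the crossing exponent $\rho$.
Take an even number $M\ge8$ of inputs.
Call a member of $\cF$ \emph{heavy} if it contains more than $b_0M^{1-1/\rho}$ of them, counted with multiplicity, where $b_0$ is a large constant.
The number $j$ of heavy members is at most $rM^{1/\rho}/b_0$.
Group the inputs according to which heavy members contain them, with a separate group for the copies of $z$.
By (b), the number of groups is at most
\[
2+j+\Gamma j^\rho\le2+(\Gamma+1)(r/b_0)^\rho M\le M/2.
\]
Pair the inputs within each group, leaving at most one per group unpaired.
If $F$ is heavy, then $h_{F,y,y'}$ is constant on each group.
Otherwise, it separates at most $b_0M^{1-1/\rho}$ of the pairs.
Repeat on the at most $M/2$ remaining inputs, and pair arbitrarily once fewer than $8$ are left.
Since $\rho>1$, the counts are bounded by a geometric series with sum $O(M^{1-1/\rho})$.
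Hence $\Risk_\infty(n)\lesssim n^{-1-2/\rho}=n^{-\gamma}$.

\emph{Lower bound.}
Let $A=96K$ and choose a prime $q\in[An^{2/\rho},2An^{2/\rho}]$.
We apply Lemma~\ref{lem:cover} to $\Omega_q$ and its $Q=rq$ lines, with $j=1$.
By (a), each point has mass at most $2q^{-\rho}$ and each line has mass at most $4/q$.
The $r$ lines through a point $x$ meet only at $x$.
So if $x$ is uncovered, either it is a training input, or these lines contain $r$ distinct training inputs, one on each.
Since $r(2/\rho-1)\ge1$, a union bound gives
\[
\PP[x\text{ is uncovered}]\le\frac{2n}{q^\rho}+\Big(\frac{4n}q\Big)^r\le\frac2{An}+\frac4{An}=\frac1{16Kn}.
\]
By Markov's inequality, the uncovered mass exceeds $1/(4Kn)$ with probability at most $1/4$.
Therefore $\Risk_\infty(n)\ge1/(64Krqn)\gtrsim n^{-\gamma}$.\qed

\section{Conclusion and Future Work}

We have characterized the hypothesis classes on which average-$K$ learns at a faster rate than top-$K$ with the same budget.
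Model uncertainty alone can produce such a gain, as \citet{LJS21} suggested.
When it does, the exponent at least doubles, and sharing the budget among $C-K+1$ inputs is enough to achieve this.
For a fixed test set size, the exponent is an integer determined by anchored stars and cubes.
Over the whole input distribution, no rate lies strictly between $1/n$ and $n^{-2}$, or between $n^{-3}$ and the exponential rates, while all exponents from $2$ to $3$ occur.

In the third regime, we have not given a formula for the population rate of an arbitrary class.
Theorem~\ref{thm:crossing} is sharp for some class at every $\rho\in[1,2]$, but we do not claim that it is sharp for each class.

Our results concern worst-case rates in the realizable case, and we have optimized neither the constants nor the running times.
In particular, they leave room for large constant-factor gains in the second regime, which contains linear classifiers.
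Measuring these gains, and extending the classification to misspecified classes and infinite label sets, are natural next steps.

\end{document}
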